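\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{A short proof of the contraction property of two-carousel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a picker who alternates between two carousels and collects orders of $n\ge2$ independent, uniformly located items. For three picking strategies, Bossier, Vlasiou and Adan showed that the sojourn time distribution is the fixed point of an explicit integral operator, and that this operator is a contraction. We give a short proof of both assertions. A single identity yields the three operators and expresses their Lipschitz constants through a difference of two distribution functions. The proof gives the contraction constant $(1-1/n)^{n-1}\le 1/2$ for all three strategies. For the third, this improves the earlier bound $11/12$.
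\end{abstract}

\section{Introduction}

In a carousel warehouse, goods are stored on a rotating loop that brings them to a picker. If one picker serves two carousels in turn, then each machine can rotate to the first item of its next order while the picker works at the other. The throughput is governed by the \textit{sojourn time}, which is the time the picker waits for this preparation to end plus the time needed to collect the order.

Carousel models are surveyed in \cite{survey}, and optimal routes on a single carousel are analysed in \cite{lz}. Pairs of carousels with single-item orders are studied in \cite{park,vaw}, where the waiting time obeys a Lindley-type recursion. For this recursion with independent preparation and pick times, Vlasiou \cite{vlasiou} obtains the limiting distribution from a contraction mapping. When an order contains several items, the two times are dependent, since both are determined by the same item positions.

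Bossier, Vlasiou and Adan \cite{bva} handle this dependence by passing from waiting times to sojourn times. Their main result (Theorems 1--3, with equation (3.3) and Lemmas 1 and 3, of \cite{bva}) concerns orders of $n\ge2$ independent, uniformly located items and the following strategies.
\begin{enumerate}
\item The carousel rotates in one fixed direction, and picking starts at the first item it meets.
\item The carousel rotates to the nearest item and continues in the same direction.
\item The carousel rotates to the nearest item and then collects the other items in whichever single direction is shorter.
\end{enumerate}
In each case they derive an integral equation for the sojourn time distribution and show that the corresponding operator is a contraction in the sup norm. The constant is $(1-1/n)^{n-1}$ for the first two strategies and $11/12$ for the third. The first case is short, but the other two occupy five appendices. There, the law of the preparation time given the pick time is integrated by parts against the sojourn time density, separately on several ranges. For the third strategy, three double integrals are then estimated one by one.

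In this paper we prove the same result, including the explicit equations, by a shorter argument. With $A$ the pick time and $B$ the preparation time, all three operators are
\[
\Omega F(x)=\p[A\le x]-\e\big[F(A+B-x);\ A\le x<A+B\big].
\]
The explicit equations follow by inserting the joint density of $(A,B)$, without integration by parts or case distinctions in $x$. The Lipschitz constant is the supremum of $\p[A\le x]-\p[A+B\le x]$. For the first strategy this difference equals $nx^{n-1}(1-x)$, and a comparison of routes shows that it is no larger for the other two. Thus $(1-1/n)^{n-1}$ is a contraction constant in all three cases.

Two ideas are taken from earlier work. Remarks 3 and 7 of \cite{bva} note, after the first two equations have been derived, that their integral terms are probabilities. We make this observation the starting point. Bounding a Lipschitz constant by a probability is the method of \cite{vlasiou}, where the bound for the waiting time operator is $\p[B>A]$. The model and the sojourn time recursion are those of \cite{bva}, but no result of these papers is used in our proofs.

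Section~\ref{s:prelim} describes the model and proves the identity above. Section~\ref{s:uni} treats the first strategy, and Section~\ref{s:bi} treats the other two. The appendix rewrites the third operator in the form in which it is printed in \cite{bva}.

\section{Preliminaries}\label{s:prelim}

Each carousel is a circle of circumference 1 that turns at unit speed. Orders are always available, and neither switching carousels nor removing an item takes time. When an order is completed, its carousel at once starts preparing for its next order. We call its position at that moment the \textit{origin}. Measured from the origin in a fixed direction, the positions of the $n\ge2$ items of an order are independent and uniform on $(0,1)$, and independent of those of other orders. We write $U$ for the smallest position and $V$ for the largest. Their joint density is
\begin{equation}\label{eq:UV}
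n(n-1)(v-u)^{n-2},\qquad 0<u<v<1.
\end{equation}

For the $k$-th order, let $B_k$ be the time needed to rotate to the first item and $A_k$ the time needed to collect the remaining ones. The pairs $(A_k,B_k)$ are independent copies of a pair $(A,B)$, whose law depends on the strategy. Let $S_k$ be the sojourn time of the $k$-th order. When the picker turns to order $k+1$, a time $S_k$ has passed since its preparation began. Hence, with $u^+=\max\{u,0\}$,
\begin{equation}\label{eq:rec}
S_{k+1}=(B_{k+1}-S_k)^++A_{k+1}=\max\{A_{k+1},\,A_{k+1}+B_{k+1}-S_k\}.
\end{equation}
Under each of the three strategies $A+B\le1$, so sojourn times lie in $[0,1]$. The initial value $S_0$ may be any random variable in $[0,1]$ that is independent of the orders.

We write $F_X$ for the distribution function of $X$, and $\e[X;E]$ for $\e[X\mathbf 1_E]$. Let $\mathcal L$ be the Banach space of bounded measurable functions on $[0,1]$ with the sup norm $\|\cdot\|$. Throughout, $0\le x\le1$.

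\begin{lemma}\label{lem:main}
Suppose that $A,B\ge0$, that $A+B\le1$, and that $A+B$ has a density. Define $\Omega:\mathcal L\to\mathcal L$ by
\begin{equation}\label{eq:Omega}
\Omega F(x)=F_A(x)-\e\big[F(A+B-x);\ A\le x<A+B\big].
\end{equation}
Then $F_{S_{k+1}}=\Omega F_{S_k}$ for all $k\ge0$. Moreover, for all $F,G\in\mathcal L$,
\begin{equation}\label{eq:Lip}
|\Omega F(x)-\Omega G(x)|\le c(x)\,\|F-G\|,\qquad\text{where } c(x)=F_A(x)-F_{A+B}(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $(A,B)$ for $(A_{k+1},B_{k+1})$. By \eqref{eq:rec}, and since $S_k\ge0$,
\[
\p[S_{k+1}\le x]=\p[A\le x]-\p[A\le x<A+B,\ S_k<A+B-x].
\]
The variable $S_k$ is independent of $(A,B)$, and $A+B$ has a density, so the tie $S_k=A+B-x$ has probability zero. Conditioning on $(A,B)$ now gives the first assertion. The second holds because the event $\{A\le x<A+B\}$ has probability $c(x)$.
\end{proof}

In particular, a distribution on $[0,1]$ is stationary for \eqref{eq:rec} exactly when its distribution function satisfies
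\begin{equation}\label{eq:fix}
F_S=\Omega F_S.
\end{equation}
This is the integral equation for the sojourn time. If $(A,B)$ has a joint density $f(y,b)$, then the substitution $b=x-y+z$ in \eqref{eq:Omega} makes it explicit:
\begin{equation}\label{eq:kernel}
\Omega F(x)=F_A(x)-\int_0^x\int_0^{1-x}f(y,x-y+z)F(z)\,dz\,dy.
\end{equation}

For each strategy we shall find $f$ and show that $c(x)$ is at most
\[
g(x)=nx^{n-1}(1-x).
\]
The function $g$ is largest at $x=(n-1)/n$, where it equals
\[
\gamma_n=\Big(\frac{n-1}{n}\Big)^{n-1}.
\]
Since $1/\gamma_n=(1+\frac1{n-1})^{n-1}\ge2$ by Bernoulli's inequality, we have $\gamma_n\le\frac12$. So by \eqref{eq:Lip}, \emph{the inequality $c\le g$ implies that $\Omega$ is a contraction with constant $\gamma_n$.}

\begin{remark}\label{rem:conv}
Once $c\le g$ is known, Banach's fixed point theorem shows that $F_{S_k}=\Omega^kF_{S_0}$ converges uniformly to the only solution $F_S\in\mathcal L$ of \eqref{eq:fix}. A uniform limit of distribution functions is a distribution function. Thus the stationary sojourn time distribution exists and is unique, and $\|F_{S_k}-F_S\|\le\gamma_n^k$.
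\end{remark}

\section{Unidirectional carousels}\label{s:uni}

Under the first strategy the carousel prepares by rotating to $U$, and picking ends at $V$. Thus $B=U$ and $A=V-U$.

\subsection{Integral equation}

By \eqref{eq:UV}, the density of $(A,B)$ is $f(y,b)=n(n-1)y^{n-2}$ on the triangle $y,b>0$, $y+b<1$. Therefore
\begin{equation}\label{eq:FA1}
F_A(x)=\int_0^xn(n-1)y^{n-2}(1-y)\,dy=nx^{n-1}-(n-1)x^n=x^n+g(x),
\end{equation}
and by \eqref{eq:kernel} the operator in \eqref{eq:fix} is
\begin{equation}\label{eq:O1}
\Omega F(x)=nx^{n-1}-(n-1)x^n-nx^{n-1}\int_0^{1-x}F(z)\,dz.
\end{equation}

\subsection{Contraction mapping}

\begin{theorem}\label{th:1}
For $n\ge2$, the operator \eqref{eq:O1} is a contraction on $\mathcal L$ with constant $\gamma_n$.
\end{theorem}

\begin{proof}
Since $A+B=V$, we have $F_{A+B}(x)=x^n$. Hence $c=g$ by \eqref{eq:FA1}.
\end{proof}

\section{Bidirectional carousels}\label{s:bi}

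Under the second and third strategies the carousel first rotates to the nearest item, so
\[
B=\min\{U,1-V\}.
\]
Continuing in the same direction takes time $V-U\le1-2B$. For both strategies, $f$ therefore vanishes outside the triangle
\[
T=\{(y,b):\ y,b>0,\ y+2b<1\}.
\]
With $b=x-y+z$, the condition $y+2b<1$ reads $z<\frac{1+y}2-x$, which for $z>0$ forces $y>2x-1$. So \eqref{eq:kernel} becomes
\begin{equation}\label{eq:kernel2}
\Omega F(x)=F_A(x)-\int_{(2x-1)^+}^x\int_0^{\frac{1+y}2-x}f(y,x-y+z)F(z)\,dz\,dy.
\end{equation}

\subsection{Nearest item, then the same direction}

Here $A=V-U$, so \eqref{eq:FA1} still holds. A point $(y,b)\in T$ arises from the two values $(b,b+y)$ and $(1-b-y,1-b)$ of $(U,V)$. Hence $f(y,b)=2n(n-1)y^{n-2}$ on $T$ by \eqref{eq:UV}, and the operator in \eqref{eq:fix} is
\begin{equation}\label{eq:O2}
\Omega F(x)=nx^{n-1}-(n-1)x^n-2n(n-1)\int_{(2x-1)^+}^xy^{n-2}\int_0^{\frac{1+y}2-x}F(z)\,dz\,dy.
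\end{equation}

\begin{theorem}\label{th:2}
For $n\ge2$, the operator \eqref{eq:O2} is a contraction on $\mathcal L$ with constant $\gamma_n$.
\end{theorem}

\begin{proof}
Since $A+B=\min\{V,1-U\}\le V$, we have $F_{A+B}(x)\ge x^n$. Hence $c\le g$ by \eqref{eq:FA1}.
\end{proof}

\subsection{Nearest item, then the shorter direction}

Now the carousel reverses at the first item if that shortens the pick time. The law of $(A,B)$ follows from one application of inclusion--exclusion. To cover $n=2$, we read $(u^+)^0$ as $1$ for $u>0$ and as $0$ otherwise, as in \cite[Remark 9]{bva}.

\begin{lemma}\label{lem:law}
For $n\ge2$, under the third strategy $(A,B)$ has the density
\begin{equation}\label{eq:f3}
f(y,b)=2n(n-1)\Big[y^{n-2}+((y-2b)^+)^{n-2}-2((2y-1)^+)^{n-2}\Big],\qquad (y,b)\in T,
\end{equation}
and for $0\le y\le1$,
\begin{equation}\label{eq:FA3}
F_A(y)=2y^n-((2y-1)^+)^n+g(y)-n(1-y)((2y-1)^+)^{n-1}.
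\end{equation}
\end{lemma}

\begin{proof}
For $0\le b\le\frac12$ we have $\p[B>b]=(1-2b)^n$, so $B$ has density $f_B(b)=2n(1-2b)^{n-1}$. Measure positions from the nearest item, in the direction away from the origin. Given $B=b$, the other $n-1$ items are independent and uniform on $(0,1-2b)$.

Let $0\le y\le1-2b$. Then $A\le y$ exactly when these items all lie in $(0,y]$ or all lie in $[1-y,1-2b)$. The two intervals have lengths $y$ and $(y-2b)^+$, and their intersection has length $(2y-1)^+$. Hence
\begin{equation}\label{eq:ie}
f_B(b)\,\p[A\le y\mid B=b]=2n\Big[y^{n-1}+((y-2b)^+)^{n-1}-((2y-1)^+)^{n-1}\Big].
\end{equation}
The right-hand side is absolutely continuous in $y$, and it runs from $0$ at $y=0$ to $f_B(b)$ at $y=1-2b$. Differentiating in $y$ gives \eqref{eq:f3}.

Next, integrating \eqref{eq:ie} term by term over $0<b<\frac{1-y}2$ gives
\[
\p\big[A\le y,\ B<\tfrac{1-y}2\big]=g(y)+\big[y^n-((2y-1)^+)^n\big]-n(1-y)((2y-1)^+)^{n-1}.
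\]
The event $B\ge\frac{1-y}2$ has probability $y^n$, and on it $A\le1-2B\le y$. Adding $y^n$ gives \eqref{eq:FA3}.
\end{proof}

Inserting \eqref{eq:f3} into \eqref{eq:kernel2}, we find that the operator in \eqref{eq:fix} is
\begin{multline}\label{eq:O3}
\Omega F(x)=F_A(x)-2n(n-1)\int_{(2x-1)^+}^x\int_0^{\frac{1+y}2-x}\Big[y^{n-2}+((3y-2x-2z)^+)^{n-2}\\
-2((2y-1)^+)^{n-2}\Big]F(z)\,dz\,dy,
\end{multline}
with $F_A$ given by \eqref{eq:FA3}. This is the operator of \cite[Lemma 3 and Theorem 3]{bva}; see Appendix~\ref{app}.

\begin{theorem}\label{th:3}
For $n\ge2$, the operator \eqref{eq:O3} is a contraction on $\mathcal L$ with constant $\gamma_n\le\frac12$.
\end{theorem}

\begin{proof}
Since $A\le V-U$, we have $A+B\le\min\{V,1-U\}$. This minimum is at most $x$ exactly when all $n$ items lie in $[0,x]$ or all lie in $[1-x,1]$. Thus
\[
F_{A+B}(x)\ge2x^n-((2x-1)^+)^n.
\]
Subtracting this from \eqref{eq:FA3}, taken at $y=x$, gives $c\le g$.
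\end{proof}

This completes the proof of the main result of \cite{bva}. We close with two further consequences of Lemma~\ref{lem:main}.

\begin{remark}
Suppose that the order sizes are independent, and equal to $m$ with probability $p_m$. Lemma~\ref{lem:main} still applies to each of the three strategies, and $c$ is the average of the corresponding functions for fixed sizes. Hence
\[
c(x)\le p_1+\sum_{m\ge2}p_m\gamma_m\le\frac{1+p_1}2,
\]
so $\Omega$ is a contraction whenever $p_1<1$. This condition is needed. If $p_1=1$, then $A=0$ and $c(0)=1$, while \eqref{eq:Lip} is an equality when $F-G$ is constant.
\end{remark}

\begin{remark}
A contraction property is asserted without proof in \cite[Section 4.3]{bva} for a fourth strategy, in which the carousel rotates to the nearer end of the biggest gap between items and then avoids that gap. Here $A+B\le\frac32$. Given the positions of the items relative to one another, $A$ is fixed and the origin is uniform, so $A+B$ has a density. Lemma~\ref{lem:main} thus holds, with the same proof, on $[0,\frac32]$ in place of $[0,1]$. Let $n\ge2$. If $A\le\frac14$, then any two given items are within distance $\frac14$ of each other, so $c(x)\le F_A(\frac14)\le\frac12$ for $x\le\frac14$. If all items lie in $(0,\frac14)$, then $A+B=V\le\frac14$, so $c(x)\le1-4^{-n}$ for $x\ge\frac14$. Hence this operator is also a contraction, with the crude constant $1-4^{-n}$.
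\end{remark}

\appendix
\section*{Appendix}
\section{The limits of integration in \eqref{eq:O3}}\label{app}

In \cite{bva}, the three terms in brackets in \eqref{eq:O3} are integrated separately, and regions on which they vanish are left out. Recall that $b=x-y+z$. The second term vanishes unless $2b<y$. Together with $2b<1-y$ this gives $b<\frac14$, that is, $z<\frac14+y-x$, and so also $y>x-\frac14$. The third term vanishes unless $y>\frac12$. Thus, for every $F\in\mathcal L$, equation \eqref{eq:O3} reads
\begin{align*}
\Omega F(x)={}&F_A(x)-2n(n-1)\int_{(2x-1)^+}^x\int_0^{\frac{1+y}2-x}y^{n-2}F(z)\,dz\,dy\\
&-2n(n-1)\int_{\max\{(x-\frac14)^+,\,2x-1\}}^x\int_0^{\min\{\frac14+y-x,\,\frac{1+y}2-x\}}((3y-2x-2z)^+)^{n-2}F(z)\,dz\,dy\\
&+4n(n-1)\int_{\max\{\frac12,\,2x-1\}}^{\max\{\frac12,\,x\}}\int_0^{\frac{1+y}2-x}(2y-1)^{n-2}F(z)\,dz\,dy,
\end{align*}
which is the expression in \cite[Theorem 3]{bva}.

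\end{document}
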